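# Sharp Laws to Count, Interpret, and Exclude Spurious Symmetries in Large Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Otto, Zolman, Kutz, and Brunton reduce enforcing and discovering continuous symmetry to computing the nullspace of a Lie derivative on a finite dictionary. A computation returns something larger: the span of all singular vectors below a tolerance $s$. We determine its size for dictionaries of bandwidth $\Lambda$ on a closed $n$-manifold. **1. Counting.** For a Lie group action with $p$-dimensional generic orbits, which may be noncompact, non-isometric, and mildly singular, the dimension is asymptotically $\mathcal N(s)\Lambda^{n-p}$. For amenable groups the coefficient is positive at every tolerance, even when only constants are exactly invariant. **2. Interpreting.** For a volume-preserving Anosov flow, $\mathcal N(s)\asymp e^{-\pi K_2/s}$, where $K_2$ is the correlation entropy. **3. Excluding.** For such a flow in dimension three, the smallest nonzero singular value is asymptotic to $\pi\min\{\lambda_{\min},\bar\lambda/2\}/\log\Lambda$, where $\lambda_{\min}$ and $\bar\lambda$ are the slowest and the typical Lyapunov exponents.

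## 1 Introduction

Conservation laws are plentiful locally and scarce globally. Near a regular point, a flow in $n$ dimensions has $n-1$ independent conserved quantities, yet an ergodic flow has none on the whole state space. Between these extremes lie quantities that are conserved only approximately.

This middle ground matters in machine learning. Otto et al. (2023) show that equivariant models, symmetries of a dynamical system, and conservation laws all form nullspaces of Lie derivatives. One chooses a dictionary of candidates, restricts the Lie derivative to it, and computes the nullspace of a rectangular matrix.

In practice, however, a singular value is declared zero when it falls below a tolerance. Enlarging the dictionary can only increase the number of such singular values. This is welcome when enforcing symmetry, where Otto et al. ask whether nearly symmetric models exist when the exactly symmetric ones are trivial. It is harmful when discovering symmetry, where each extra singular vector is a false discovery. We therefore ask: *how large is the numerical nullspace of the Lie derivative?* The question has three parts.

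- **Question 1. Count.** How does its dimension grow with the dictionary?
- **Question 2. Interpret.** What property of the dynamics does that dimension measure?
- **Question 3. Exclude.** How small must the tolerance be to remove every false discovery?

*We answer the first question with a Weyl law whose coefficient comes from Dirichlet problems on the group orbits.* It extends the classical count of invariant eigenfunctions to actions that do not preserve the dictionary.

*For Anosov flows, we show that the number of false discoveries measures the correlation entropy.* Zero Lyapunov exponents on a set of positive volume produce far more of them.

*For three-dimensional Anosov flows, we find the critical tolerance with its exact constant.* Two mechanisms compete, one driven by typical trajectories and one by the least unstable closed orbits, and either can win.

## 2 Executive summary

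Consider a volume-preserving vector field $V$ on a closed $n$-manifold. Let $\mathcal F_\Lambda$ be the span of the Laplace eigenfunctions with frequency at most $\Lambda$. Let $N_\Lambda(s)$ count the singular values, at most $s$, of $f\mapsto Vf$ as a map $\mathcal F_\Lambda\to L^2$.

### 2.1 Counting

A nearly conserved wave oscillates across trajectories. The flow transports its wave vector, and the dictionary can represent the wave only while that vector has length below $\Lambda$. If this lasts for a time $\tau$, the amplitude must vanish at both ends of an interval of length $\tau$. This suggests singular values $\pi j/\tau$ with $j\ge1$. Theorem 3 and Proposition 5 make the picture exact: $N_\Lambda(s)\sim\mathcal N(s)\Lambda^{n-1}$.

### 2.2 Interpreting

Small tolerances select long residence times, which chaos makes exponentially rare. For Anosov flows, Theorem 6 gives $\mathcal N(s)\asymp e^{-\pi K_2/s}$.

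### 2.3 Excluding

No fixed tolerance removes all false discoveries. For Anosov flows in dimension three, Theorem 8 shows that the first one appears at

$$s\sim\frac{\pi\min\{\lambda_{\min},\ \bar\lambda/2\}}{\log\Lambda}.$$

## 3 Related work

### 3.1 Counting

Donnelly (1978) and Brüning and Heintze (1979) counted invariant eigenfunctions for compact groups of isometries. Ramacher (2010) studied the remainder, Tahmasebi and Jegelka (2023) derived sample complexity gains, and Lin et al. (2023) treated singular Riemannian foliations. These works count exactly invariant functions in settings where the symmetry is compatible with the Laplacian.

The closest work is on adiabatic limits. Kordyukov (1999) proved a Weyl formula for a leafwise Laplacian plus a small transverse one on a Riemannian foliation. Kordyukov and Yakovlev (2007) discuss non-Riemannian examples, and Kordyukov (2010) conjectures a general formula. We take from this literature the idea of integrating over the conormal bundle with the trace of Connes (1979). Our problem has a hard frequency cutoff, no invariant transverse metric, and orbits whose dimension may drop. The comparison of moments in our proof follows the pattern of Szegő's limit theorem.

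### 3.2 Interpreting

Transport of wave vectors underlies the microlocal theory of Ruelle resonances (Faure and Sjöstrand, 2011). That theory concerns eigenvalues on anisotropic spaces, whereas we study singular values in $L^2$. Correlation entropy was introduced by Grassberger and Procaccia (1983).

### 3.3 Excluding

Kaiser et al. (2018) find conservation laws from small singular values. Li et al. (2026) discuss the difficulty of choosing the cutoff, and Adriazola et al. (2026) study numerically how local invariants differ from global ones.

Logarithmic time scales are known for the related problem of dissipation by weak noise. Fannjiang and Wołowski (2003) found the exact constant for toral automorphisms. Fannjiang et al. (2004) and Tao and Zworski (2023) obtained the order of magnitude for nonlinear hyperbolic systems. We know of no earlier exact constant for nonlinear flows of the kind in Theorem 8. Its proof uses Hopf's argument for ergodicity and an extremal inequality of Bohman (1960).

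## 4 Lie derivatives, orbits, and conormal covectors

Let $\mathcal M$ be a closed connected Riemannian $n$-manifold. Let $E\to\mathcal M$ be a vector bundle with a fiber metric and a compatible connection. The dictionary $\mathcal F_\Lambda$ is spanned by the eigensections of $\Delta=\nabla^*\nabla$ with eigenvalue at most $\Lambda^2$. Norms of sections are $L^2$ norms.

A connected Lie group $G$ acts smoothly on the right, $x\mapsto xg=\theta_g(x)$, with a fiber-linear lift $\Theta_g:E_x\to E_{xg}$. No metric need be preserved. As in Otto et al. (2023), put

$$\mathcal K_gF(x)=\Theta_g^{-1}F(xg),\qquad \mathcal L_\xi=\frac{d}{dt}\Big|_{t=0}\mathcal K_{\exp(t\xi)}.$$

Fix an inner product on the Lie algebra with orthonormal basis $(\xi_i)$, and set $Q(F)=\sum_i\|\mathcal L_{\xi_i}F\|^2$.

**Definition 1.** The *numerical nullity* $N_\Lambda(s)$ is the largest dimension of a subspace of $\mathcal F_\Lambda$ on which $Q(F)\le s^2\|F\|^2$. Equivalently, it counts the singular values of $F\mapsto(\mathcal L_{\xi_i}F)_i$ on $\mathcal F_\Lambda$ that are at most $s$.

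When $G=\mathbb R$ acts by the flow of $V$, scalar sections are candidate conservation laws. Sections of $T\mathcal M$ are candidate symmetry generators, because their Lie derivative is the bracket with $V$.

Let $p\ge1$ be the largest orbit dimension and let $q=n-p$. Let $J(x)$ be the product of the $p$ largest singular values of the infinitesimal generator $\xi\mapsto\hat\theta(\xi)_x$. We assume throughout that

$$\int_{\mathcal M}\frac{dx}{J(x)}<\infty.\tag{1}$$

This holds when all orbits have the same dimension. For a flow $J=|V|$, so it also holds when $n\ge2$ and the zeros of $V$ are nondegenerate.

The open set $\{J>0\}$ has full measure and is foliated by the orbits $\mathcal O_x$. Let $\Sigma_x\subset T_x^*\mathcal M$ be the annihilator of $T_x\mathcal O_x$, and let $\Sigma$ be the union of these spaces over $\{J>0\}$. The group acts on covectors $z=(x,k)$ by $zg=(xg,\,k\circ d\theta_g^{-1})$.

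**Lemma 2.** *For almost every $x$, the stabilizer $G_x$ acts trivially on $\Sigma_x$.* The proof is in Appendix A.

We discard the exceptional set, which is invariant. Each $z=(x,k)\in\Sigma$ then determines a covector field $k_z$ along $\mathcal O_x$, given by $zg=(xg,k_z(xg))$.

Let $m_x$ be the measure on $\mathcal O_x$ whose density at $xg$, relative to Riemannian measure, is the Jacobian of the map induced by $d\theta_g$ on $T_x\mathcal M/T_x\mathcal O_x$. This is well defined by Lemma 2. Changing the base point only rescales $m_x$. Writing $\operatorname{Jac}_g=|\det d\theta_g|$, we have

$$\theta_g^*m_x=\operatorname{Jac}_g\cdot m_x.\tag{2}$$

Thus $m_x$ transforms exactly as volume on $\mathcal M$ does.

## 5 Counting nearly symmetric models with Dirichlet problems

Lie derivatives act along orbits, so $Q$ makes sense on $L^2(\mathcal O_x,E;m_x)$. Define the *residence domain*

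$$\Omega_z=\{y\in\mathcal O_x:\ |k_z(y)|<1\}.$$

Let $D_z$ be the Dirichlet operator obtained by closing the form $Q$ on $C_c^\infty(\Omega_z,E)$. Let $e_z(s;\cdot,\cdot)$ be the kernel, relative to $m_x$, of its spectral projection onto $[0,s^2]$. This kernel is smooth by ellipticity. Put

$$\boxed{\ \mathcal N(s)=\frac1{(2\pi)^q}\int_{\mathcal M}\int_{k\in\Sigma_x,\ |k|<1}\operatorname{tr}e_{(x,k)}(s;x,x)\,dk\,dx.\ }\tag{3}$$

**Theorem 3.** *For every $s>0$, the number $\mathcal N(s)$ is finite and*

$$\mathcal N(s-)\le\liminf_{\Lambda\to\infty}\frac{N_\Lambda(s)}{\Lambda^{n-p}}\le\limsup_{\Lambda\to\infty}\frac{N_\Lambda(s)}{\Lambda^{n-p}}\le\mathcal N(s).$$

*In particular, the limit equals $\mathcal N(s)$ for all but countably many $s$.* The proof is in Appendix B.

Positivity of the coefficient at small tolerances depends on the group.

**Corollary 4.**

1. *If $G$ is amenable and $E$ has a nonzero smooth equivariant section, then $N_\Lambda(s)\asymp\Lambda^{n-p}$ as $\Lambda\to\infty$ for every $s>0$.*
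2. *If $G$ is not amenable, preserves volume, and has trivial stabilizers almost everywhere, then for scalar functions $N_\Lambda(s)=o(\Lambda^{n-p})$ for all small $s$.*

The proof is in Appendix A.

The first part covers compact, solvable, Euclidean, and Galilean groups. For scalar models the constant function is the required section. Relaxed symmetry therefore removes exactly $p$ powers of the bandwidth, even when exact symmetry leaves only constants. For these dictionaries, this answers the existence question raised by Otto et al.

The first part also applies to every flow satisfying (1), with the section $1$ or $V$. Every such flow has order $\Lambda^{n-1}$ numerical conservation laws and numerical symmetries at every tolerance.

## 6 Interpreting the count through entropy

From here on, sections are scalar and $G=\mathbb R$ acts by a volume-preserving flow $\varphi_t$ with generator $V$. We assume that closed orbits fill a set of measure zero.

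For $z=(x,k)\in\Sigma$ write $k(t)=k_z(\varphi_tx)$. When $|k|<1$, let $\tau(z)$ be the length of the component of $0$ in $\{t:|k(t)|<1\}$. On $\{|k|<1\}$ define

$$d\ell=\frac{dk\,dx}{|V(x)|},\qquad \psi(T)=\int_{\{T\le\tau<\infty\}}\frac{d\ell}{\tau}.$$

**Proposition 5.** *We have*

$$(2\pi)^{n-1}\mathcal N(s)=\frac s\pi\,\ell\{\tau=\infty\}+\sum_{j\ge1}\psi(\pi j/s).$$

The proof is in Appendix A.

For an Anosov flow, let $J^u_T=|\det (d\varphi_T|_{E^u})|$ be the unstable Jacobian. The *correlation entropy* is

$$K_2=-\lim_{T\to\infty}\frac1T\log\int_{\mathcal M}\frac{dx}{J^u_T(x)}>0.$$

It is the decay rate of the probability that two independent random trajectories stay close for time $T$.

**Theorem 6.**

1. *If the positive Lyapunov exponents sum to at most $\gamma$ on a set of positive volume, then $\liminf_{s\to0}s\log\mathcal N(s)\ge-\pi\gamma$.*
2. *If the flow is Anosov, there is a constant $C$ such that, for $0<s\le1$,*

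$$\boxed{\ C^{-1}e^{-\pi K_2/s}\le\mathcal N(s)\le Ce^{-\pi K_2/s}.\ }$$

The proof is in Appendix C.

By the first part, an exponentially small coefficient certifies a positive Lyapunov exponent almost everywhere. Two cases can be solved completely.

**Example 7.** Consider the geodesic flow of a closed surface of area $A$, with the Sasaki metric on its unit tangent bundle. Then $N_\Lambda(s)\sim\mathcal N(s)\Lambda^2$ for every $s>0$, where

$$\mathcal N(s)=\frac A{4\pi}(2s\coth 2s-1)\ \ \text{(flat torus)},\qquad \mathcal N(s)=\frac A\pi\sum_{j\ge1}\operatorname{sech}\frac{\pi j}s\ \ \text{(curvature }-1).$$

The computation is in Appendix A.

## 7 Excluding spurious conservation laws by shrinking the tolerance

Let $V$ generate a smooth volume-preserving Anosov flow on a three-manifold. The flow is ergodic, so only constants are conserved. A tolerance produces no false discovery exactly when it is smaller than

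$$\sigma_1(\Lambda)=\min\Big\{\|Vf\|:\ f\in\mathcal F_\Lambda,\ \|f\|=1,\ \int f=0\Big\}.$$

Let $\bar\lambda$ be the positive Lyapunov exponent of almost every trajectory. Let $\lambda_{\min}$ be the infimum of the positive Lyapunov exponents of closed orbits.

**Theorem 8.** *For every such flow,*

$$\boxed{\ \lim_{\Lambda\to\infty}\sigma_1(\Lambda)\log\Lambda=\pi\min\Big\{\lambda_{\min},\ \frac{\bar\lambda}2\Big\}.\ }$$

The proof is in Appendix D.

This result concerns times that grow with $\Lambda$, and it does not follow from Theorem 3. The two terms come from different test functions:

- A fixed smooth function, transported forward and backward, stays essentially inside the dictionary for a total time $2\log\Lambda/\bar\lambda$.
- A thin tube following a closed orbit of exponent $\lambda$ can be resolved for a time $\log\Lambda/\lambda$.

The main work is to prove that nothing does better.

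Both alternatives occur. In curvature $-1$ the limit is $\pi/2$. Now replace that geodesic field by $V/\phi$, where $\phi>0$ equals $10$ on one closed orbit and has mean at most $2$. Choose a metric whose volume is $\phi\,dx$. Then $\lambda_{\min}\le1/10$, while $\bar\lambda/2\ge1/4$.

**Remark 9 (Symmetry generators).** For geodesic flows of negatively curved surfaces, Theorems 6 and 8 also describe spurious symmetries. Use the Sasaki metric and a connection on $T\mathcal M=\mathbb RV\oplus V^\perp$ for which $V$ is parallel. Both the dictionary and the operator $[V,\cdot]$ split, and the first summand is the scalar problem. On $V^\perp=E^s\oplus E^u$, hyperbolicity gives $\|\mathcal K_tw\|^2+\|\mathcal K_{-t}w\|^2\ge8\|w\|^2$ for some fixed $t$. Since $\|\mathcal K_{\pm t}w-w\|\le C\|[V,w]\|$, this summand has no singular values below a fixed positive constant.

## 8 Conclusion

The numerical nullspace of the Lie derivative can be far larger than the exact one. Its growth rate is set by the orbit dimension. For Anosov flows its coefficient reflects an entropy, and in dimension three its onset is set by two competing Lyapunov exponents.

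Our results assume closed manifolds, spectral dictionaries, and exact inner products, and they give no remainder estimates. The constant of Theorem 8 in higher dimensions remains open, as does the effect of sampled or noisy data.

## References

- J. Adriazola, I. G. Kevrekidis, P. G. Kevrekidis, W. Zhu (2026). From flow-box invariants to global conservation laws. arXiv:2610.23760.
- H. Bohman (1960). Approximate Fourier analysis of distribution functions. *Ark. Mat.* 4.
- R. Bowen, D. Ruelle (1975). The ergodic theory of Axiom A flows. *Invent. Math.* 29.
- J. Brüning, E. Heintze (1979). Representations of compact Lie groups and elliptic operators. *Invent. Math.* 50.
- A. Connes (1979). Sur la théorie non commutative de l'intégration. *Lecture Notes in Math.* 725.
- H. Donnelly (1978). G-spaces, the asymptotic splitting of $L^2(M)$ into irreducibles. *Math. Ann.* 237.
- S. Dyatlov, M. Zworski (2019). *Mathematical Theory of Scattering Resonances*. AMS.
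- A. Fannjiang, S. Nonnenmacher, L. Wołowski (2004). Dissipation time and decay of correlations. *Nonlinearity* 17.
- A. Fannjiang, L. Wołowski (2003). Noise induced dissipation in Lebesgue-measure preserving maps on $d$-dimensional torus. *J. Stat. Phys.* 113.
- F. Faure, J. Sjöstrand (2011). Upper bound on the density of Ruelle resonances for Anosov flows. *Comm. Math. Phys.* 308.
- T. Fisher, B. Hasselblatt (2019). *Hyperbolic Flows*. EMS.
- P. Grassberger, I. Procaccia (1983). Estimation of the Kolmogorov entropy from a chaotic signal. *Phys. Rev. A* 28.
- P. Hartman (1960). On local homeomorphisms of Euclidean spaces. *Bol. Soc. Mat. Mexicana* 5.
- A. Hulanicki (1966). Means and Følner condition on locally compact groups. *Studia Math.* 27.
- E. Kaiser, J. N. Kutz, S. L. Brunton (2018). Discovering conservation laws from data for control. *IEEE CDC*.
- Y. Kifer (1990). Large deviations in dynamical systems and stochastic processes. *Trans. AMS* 321.
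- Y. A. Kordyukov (1999). Adiabatic limits and spectral geometry of foliations. *Math. Ann.* 313.
- Y. A. Kordyukov (2010). Adiabatic limits and noncommutative Weyl formula. arXiv:1006.4980.
- Y. A. Kordyukov, A. A. Yakovlev (2007). Adiabatic limits and the spectrum of the Laplacian on foliated manifolds. arXiv:math/0703785.
- X. Li, J. Ma, X. Cui, D. Li, J. Zhang, J. Yin (2026). LieDiscover. arXiv:2609.33663.
- S. Lin, R. Mendes, M. Radeschi (2023). A Weyl's law for singular Riemannian foliations with applications to invariant theory. arXiv:2312.06533.
- C. C. Moore, C. Schochet (2006). *Global Analysis on Foliated Spaces*, 2nd ed. Cambridge.
- S. E. Otto, N. Zolman, J. N. Kutz, S. L. Brunton (2023). A unified framework to enforce, discover, and promote symmetry in machine learning. arXiv:2311.00212.
- P. Ramacher (2010). Singular equivariant asymptotics and Weyl's law. arXiv:1001.1515.
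- M. Ratner (1973). The central limit theorem for geodesic flows on $n$-dimensional manifolds of negative curvature. *Israel J. Math.* 16.
- B. Tahmasebi, S. Jegelka (2023). The exact sample complexity gain from invariances for kernel regression. arXiv:2303.14269.
- Z. Tao, M. Zworski (2023). Optimal enhanced dissipation for contact Anosov flows. Preprint.
- M. Zworski (2012). *Semiclassical Analysis*. AMS.

## Appendix A. Proofs of minor results

**Proof of Lemma 2.** Suppose $x_0g_0=x_0$. Take a foliation chart $(u,v)$ at $x_0$ whose plaques are the level sets of $v$. For $(x,g)$ near $(x_0,g_0)$, the point $xg$ stays in one plaque when $g$ or $u(x)$ varies. Hence $v(xg)=\eta(v(x))$ for a smooth map $\eta$.

If such a $g$ fixes $x$ and acts nontrivially on $\Sigma_x$, then $\eta(v)=v$ and $d\eta(v)\ne I$ at $v=v(x)$. These $v$ form a null set, because the derivative of a smooth map vanishes almost everywhere on its zero set. Countably many such neighborhoods cover all pairs with $J(x)>0$ and $xg=x$. ∎

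**Proof of Corollary 4.** A group is amenable exactly when its regular representation has almost invariant vectors (Hulanicki, 1966). For connected $G$, smoothing by convolution shows that this is equivalent to the following: for every $s>0$ there is a real $w\in C_c^\infty(G)$ with

$$\int_G\Big(\sum_i(\xi_iw)^2-s^2w^2\Big)d_rg<0.\tag{4}$$

Here $d_rg$ is right Haar measure and the $\xi_i$ act as left-invariant vector fields.

In the second case of the corollary, (2) identifies $m_x$ with right Haar measure. Since (4) fails for some $s$, the operators $D_z$ have a common spectral gap. Thus $\mathcal N$ vanishes near $0$.

In the first case, take $w$ as in (4) and a nonzero equivariant section $F_0$. For $v\in C_c^\infty(G)$, push $v(g)\operatorname{Jac}_g(x)\,d_rg$ forward by $g\mapsto xg$, and let $\Pi v$ be its density relative to $m_x$. The map $\Pi$ integrates along fibers against positive measures. By (2) it commutes with right translations.

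Put $W=(\Pi w^2)^{1/2}$. By Cauchy–Schwarz, $W$ is a compactly supported Lipschitz function with $|\hat\theta(\xi_i)W|^2\le\Pi\big((\xi_iw)^2\big)$. Hence $u=WF_0$ satisfies, on $\mathcal O_x$,

$$Q(u)-s^2\|u\|^2\le\int_G\Big(\sum_i(\xi_iw)^2-s^2w^2\Big)|F_0(xg)|^2\operatorname{Jac}_g(x)\,d_rg.$$

The integral of the right side over $x$ is $\|F_0\|^2$ times the left side of (4). It is therefore negative on a set of positive volume.

For such $x$ and all small $k$, the support of $u$ lies in $\Omega_{(x,k)}$, so $D_{(x,k)}$ has spectrum below $s^2$. The trace in Appendix B is faithful, so $\mathcal N(s)>0$. This holds for every $s>0$, and Theorem 3 applies. ∎

**Proof of Proposition 5.** Almost every orbit is a line with $m_x=|V(x)|\,dt$. The operator $D_z$ is the Dirichlet realization of $-d^2/dt^2$ on each component of $\Omega_z$. Let $I(z)$ be the component of $0$. Let $\Phi(z)$ be the diagonal value at $0$ of the spectral kernel relative to $dt$. Then $(2\pi)^{n-1}\mathcal N(s)=\int\Phi\,d\ell$.

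In flow-box coordinates $(t,v)$ with $k=\kappa\cdot dv$, we have $d\ell=dt\,dv\,d\kappa$. So $\ell$ is the restriction of a flow-invariant measure, and it is finite by (1).

The set where $I(z)$ is a half-line is null. Indeed, sorting it by the position of the endpoint gives infinitely many disjoint translates of one set, for each direction of the half-line. Where $I(z)=\mathbb R$, the Fourier transform gives $\Phi=s/\pi$.

On $\{\tau<\infty\}$, invariance and Fubini's theorem give, for every measurable $H\ge0$,

$$\int H\,d\ell=\int\frac1{\tau(z)}\int_{I(z)}H(zt)\,dt\,d\ell(z).\tag{5}$$

For $H=\Phi$ the inner integral is $\lfloor s\tau/\pi\rfloor=\sum_{j\ge1}\mathbf 1\{\tau\ge\pi j/s\}$. ∎

**Computation for Example 7.** The unit tangent bundle has volume $2\pi A$, and $|V|=1$. We use orthonormal coordinates $(a,b)$ on $\Sigma_x$.

On the flat torus, $|k(t)|^2=a^2+(b-ta)^2$, so $\tau=2\sqrt{1-a^2}/|a|$. Integrating $1/\tau$ in $b$ gives $|a|$. Integrating over $a^2\le(1+T^2/4)^{-1}$ then gives $\psi(T)=2\pi A/(1+T^2/4)$.

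In curvature $-1$, we have $|k(t)|^2=a^2e^{2t}+b^2e^{-2t}$, so $\cosh\tau=1/(2|ab|)$. In each of the four quadrants, $da\,db=d|ab|\,dt$. Hence $\psi(T)=4\pi A\operatorname{sech}T$.

Now apply Proposition 5 and the identity $\sum_{j\ge1}y^2/(y^2+\pi^2j^2)=(y\coth y-1)/2$. ∎

## Appendix B. Proof of Theorem 3

We build one bounded operator that detects the numerical nullspace both on $\mathcal M$ and on the orbits, and then compare its moments. We complexify $E$, which changes no count. The measure $dg$ is left Haar measure.

### B.1 Standard tools

Let $\Psi$ be the algebra of compactly microlocalized semiclassical pseudodifferential operators on $E$, with parameter $h\to0$ and principal symbol $\sigma$. We use the following facts, which hold locally uniformly in smooth parameters (Zworski, 2012, Chapter 14; Dyatlov and Zworski, 2019, Appendix E).

- **(S1)** Operators in $\Psi$ are uniformly bounded on $L^2$. The symbol respects products, adjoints, and multiplication by smooth endomorphisms. Also $\mathcal K_gA\mathcal K_g^{-1}\in\Psi$, with symbol $\Theta_g^{-1}\sigma(A)(zg)\Theta_g$.
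- **(S2)** For $\chi\in C_c^\infty(\mathbb R)$, the operator $\chi(h^2\Delta)$ lies in $\Psi$ and has symbol $\chi(|z|^2)$. If $\chi(|zg^{-1}|^2)=1$ near the support of $\chi_0(|z|^2)$, then $(1-\chi(h^2\Delta))\mathcal K_g\chi_0(h^2\Delta)$ is $O(h^\infty)$ from $L^2$ to $H^1$.
- **(S3)** The kernel of $A\in\Psi$ satisfies $|A(y,x)|\le C_Nh^{-n}(1+d(x,y)/h)^{-N}$ for all $N$. In local coordinates, locally uniformly in $v$,
$$h^nA(x+hv,x)\to(2\pi)^{-n}\int e^{ik\cdot v}\sigma(A)(x,k)\,dk.$$

Next take a foliation chart $(u,v)$ and write covectors in $\Sigma$ as $\kappa\cdot dv$. The $G$-orbits in $\Sigma$ are locally the level sets of $(v,\kappa)$. The measure $dk\,dx$ is the product of Riemannian measure along the orbit and $dv\,d\kappa$. The latter is unchanged by changes of chart, so it is an invariant transverse measure.

By Lemma 2, almost every orbit $zG$ is a copy of $\mathcal O_x$. We may therefore apply the integration theory of Connes (1979); see also Moore and Schochet (2006, Chapter VI).

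- **(T)** The bounded measurable families $T=(T_z)$ of operators on $L^2(\mathcal O_x,E;m_x)$ with $T_{zg}=T_z$, modulo null sets, form a von Neumann algebra. It has a faithful normal semifinite trace. On positive families with continuous kernels, this trace is
$$\operatorname{Tr}_\Sigma T=\int_\Sigma\operatorname{tr}T_z(x,x)\,dk\,dx.$$

Using $m_x$ instead of Riemannian measure conjugates operators by a scalar function. This does not change the diagonal value at $x$, where the two measures agree.

Let $e^r(s)$ be the family of Dirichlet spectral projections onto $[0,s^2]$ for the domains $\{|k_z|<r\}$, extended by zero. It is measurable, since the resolvent's quadratic form is a supremum over countably many measurable test sections. Its trace is the integral of its diagonal over those domains. Scaling $k$ gives

$$\operatorname{Tr}_\Sigma e^r(s)=(2\pi r)^q\mathcal N(s).\tag{6}$$

### B.2 Convergence of traces

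For a smooth, compactly supported family $g\mapsto A_g\in\Psi$, consider

$$T^h=\int_G\mathcal K_gA_g\,dg\ \ \text{on }\mathcal M,\qquad T_z=\int_G\mathcal K_g\,\sigma(A_g)(\cdot,k_z(\cdot))\,dg\ \ \text{on }\mathcal O_x.\tag{7}$$

These operators are uniformly bounded. Pairs of this form are closed under the following operations, performed on both members:

- sums and products, by (S1);
- adjoints, because by (2) the formula $\mathcal K_g^*=\mathcal K_{g^{-1}}\operatorname{Jac}_g^{-1}(\Theta_g^*\Theta_g)^{-1}$ holds in both settings;
- left multiplication by $\mathcal L_\xi$, which replaces $A_g$ by $\frac d{dt}\big|_{t=0}A_{\exp(-t\xi)g}$.

**Lemma 10.** *For every pair (7),*

$$(2\pi h)^q\operatorname{tr}T^h\to\int_\Sigma\operatorname{tr}T_z(x,x)\,dk\,dx.$$

**Proof.** Let the compact set $K\subset G$ support the family. Then $h^q\operatorname{tr}T^h=\int_{\mathcal M}I_h(x)\,dx$, where

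$$I_h(x)=h^q\int_K\operatorname{tr}\big[\Theta_g^{-1}A_g(xg,x)\big]\,dg.$$

*Domination.* In a chart, $x\exp\xi-x=\int_0^1d\theta_{\exp(t\xi)}(x)\,\hat\theta(\xi)_x\,dt$. For small $\xi$ the matrices $d\theta_{\exp(t\xi)}$ are close to the identity. Hence $d(x,x\exp\xi)\ge c|\hat\theta(\xi)_x|$ for $|\xi|\le\delta$, with $c$ and $\delta$ independent of $x$.

Cover $K$ by finitely many sets $U$ such that $UU^{-1}\subset\exp\{|\xi|\le\delta\}$. Suppose that $g_1$ and $g=\exp(\xi)g_1$ lie in $U$, and that each moves $x$ by at most $r$. Then $d(x,x\exp\xi)\le Cr$, so $|\hat\theta(\xi)_x|\le Cr$. The singular value decomposition now gives

$$\operatorname{Haar}\{g\in K:\ d(x,xg)\le r\}\le Cr^p/J(x).\tag{8}$$

Summing (S3) over dyadic shells gives $|I_h(x)|\le C/J(x)$, which is integrable by (1).

*Pointwise limit.* Fix $x$. Disintegrate $dg=d\nu_y(g)\,dm_x(y)$ along the submersion $g\mapsto y=xg$. Letting $r\to0$ in (8) gives $\nu_x(K)\le C/J(x)$, after enlarging $K$ in (8) if necessary. So the integral in the lemma converges absolutely.

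The set $xK$ is compact in the manifold $\mathcal O_x$. Its part outside a small plaque around $x$ therefore stays a positive distance from $x$ and contributes $O(h^\infty)$. On the plaque, rescale by $h$ and use (S3). Integration over $v\in T_x\mathcal O_x$ restricts the Fourier variable to $\Sigma_x$, so

$$I_h(x)\to(2\pi)^{-q}\int_{\Sigma_x}\int_{G_x}\operatorname{tr}\big[\Theta_g^{-1}\sigma(A_g)(x,k)\big]\,d\nu_x(g)\,dk.$$

By (7), the inner integral is $\operatorname{tr}T_{(x,k)}(x,x)$. Dominated convergence finishes the proof. ∎

### B.3 The detecting operator

Fix $0<s<t$ and $0<a<b$. Choose a real $\chi\in C_c^\infty(-\infty,b^2)$ that equals $1$ near $[0,a^2]$. Let $X$ denote $\chi(h^2\Delta)$ on $\mathcal M$, and multiplication by $\chi(|k_z|^2)$ on an orbit.

Let $R=\int\rho(g)\mathcal K_g\,dg$, where $\rho$ is a smooth probability density supported in $\exp\{|\xi|\le\epsilon\}$. In both settings, $\|\mathcal K_g\|\le1+C\epsilon$ on this set. We also have

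$$\mathcal K_{\exp\xi}-I=\int_0^1\mathcal K_{\exp(r\xi)}\mathcal L_\xi\,dr,\qquad \mathcal L_\xi\mathcal K_g=\mathcal K_g\mathcal L_{\operatorname{Ad}(g^{-1})\xi}.$$

These identities give $\|Ru-u\|\le C\epsilon Q(u)^{1/2}$ and $Q(Ru)\le(1+C\epsilon)Q(u)$. For small $\epsilon$ there is therefore $c>0$ such that

$$Q(u)\le s^2\|u\|^2\quad\Longrightarrow\quad t^2\|Ru\|^2-Q(Ru)\ge2c\|u\|^2.\tag{9}$$

We also take $\epsilon$ so small that $\chi(|zg^{\pm1}|^2)=1$ for $g\in\operatorname{supp}\rho$ and $z$ near $\{|z|\le a\}$. Define

$$A=XR,\qquad B=t^2A^*A-\sum_i(\mathcal L_{\xi_i}A)^*(\mathcal L_{\xi_i}A).$$

Then $\langle u,Bu\rangle=t^2\|Au\|^2-Q(Au)$. The operator $B$ and its powers are pairs of the form (7).

Choose a continuous $f$ with $\mathbf 1_{[c,\infty)}\le f\le\mathbf 1_{[c/2,\infty)}$. We claim that, for small $h$,

$$N_{a/h}(s)\le\operatorname{tr}f(B^h)\le N_{b/h}(t),\qquad \operatorname{Tr}_\Sigma e^a(s)\le\operatorname{Tr}_\Sigma f(B)\le\operatorname{Tr}_\Sigma e^b(t).\tag{10}$$

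*On the manifold.* For $u\in\mathcal F_{a/h}$, (S2) gives $\|Au-Ru\|_{H^1}=O(h^\infty)\|u\|$. By (9), $B^h\ge c$ on a subspace of dimension $N_{a/h}(s)$. Conversely, $A$ is injective on the positive spectral subspace of $B^h$. It maps that subspace to a subspace of $\mathcal F_{b/h}$ on which $Q\le t^2\|\cdot\|^2$.

*On the orbits.* On the range of $e^a(s)$ we have $Au=Ru$, so $B\ge2c$ there. Hence $\mathbf 1_{[c,\infty)}(B)$ is injective on that range.

Conversely, $A$ maps compactly supported smooth sections to sections compactly supported in $\{|k_z|<b\}$. Since $A$ and the $\mathcal L_{\xi_i}A$ are bounded, $A$ maps all of $L^2$ into the Dirichlet form domain. For $u\ne0$ in the positive spectral subspace of $B$, we have $Q(Au)<t^2\|Au\|^2$, so $e^b(t)Au\ne0$.

If an element of the algebra injects the range of one projection into the range of another, polar decomposition shows that the first has no larger trace. This proves (10).

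### B.4 Conclusion of the proof

Approximate $f(\beta)/\beta^2$ uniformly by polynomials on an interval containing all the spectra. Lemma 10, applied to $B^2,B^3,\dots$, gives

$$(2\pi h)^q\operatorname{tr}f(B^h)\to\operatorname{Tr}_\Sigma f(B)<\infty.$$

By (6) and (10), $\mathcal N(s)$ is finite and

$$\limsup_{h\to0} h^qN_{a/h}(s)\le b^q\mathcal N(t),\qquad\liminf_{h\to0} h^qN_{b/h}(t)\ge a^q\mathcal N(s).$$

Since $\mathcal N$ is finite and the trace is normal, $\mathcal N$ is right-continuous. In the first inequality, set $a=1$ and let $b\downarrow1$ and $t\downarrow s$. In the second, set $b=1$ and let $a\uparrow1$ and $s\uparrow t$. ∎

## Appendix C. Proof of Theorem 6

Let $S(T)=\ell\{z:\ |k(t)|<1\text{ for }0\le t\le T\}$. Identity (5) gives

$$S(T)=\ell\{\tau=\infty\}+\int_T^\infty\psi(r)\,dr.\tag{11}$$

Since $\psi$ is nonincreasing, Proposition 5 yields $(2\pi)^{n-1}\mathcal N(\pi/T)\ge S(T)/T$.

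*Part 1.* Covectors have the negatives of the Lyapunov exponents of vectors, and the exponents sum to zero. So, at almost every point of the given set, Oseledets' theorem provides a basis $(k_i)$ of $\Sigma_x$ whose exponents $\mu_i$ satisfy $\sum_i\mu_i^+\le\gamma$.

Fix $\epsilon>0$. On a subset of positive volume, these bases are uniformly nondegenerate and $|k_i(t)|\le Ce^{(\mu_i+\epsilon)t}$ for $t\ge0$. The covector $\sum_i c_ik_i$ stays in the unit ball until time $T$ whenever $|c_i|<e^{-(\mu_i^++\epsilon)T}/(Cn)$ for all $i$. Thus $S(T)\ge ce^{-(\gamma+n\epsilon)T}$, and the claim follows.

*Part 2.* Split $k=k^s+k^u$ dually to $E^s\oplus E^u$. Hyperbolicity gives

$$\max_{0\le t\le T}|k(t)|\asymp|k^u(0)|+|k^s(T)|.$$

The covectors over $x$ that stay in the unit ball therefore fill a volume comparable to $|\det(d\varphi_T|_{E^s_x})|$. By volume preservation this is comparable to $1/J_T^u(x)$. Hence $S(T)\asymp\int dx/J^u_T$.

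Let $B_T(x,\epsilon)$ be the set of points that stay within $\epsilon$ of the orbit of $x$ until time $T$. For small fixed $\epsilon$ we use three standard facts (Bowen and Ruelle, 1975; Fisher and Hasselblatt, 2019):

- $J_T^u$ varies by a bounded factor on $B_T(x,\epsilon)$.
- $\operatorname{vol}B_T(x,\epsilon)\asymp1/J_T^u(x)$.
- The equilibrium state of the potential $-2\frac d{dt}\big|_{t=0}\log J^u_t$ gives $B_T(x,\epsilon)$ mass comparable to $e^{-PT}J_T^u(x)^{-2}$, where $P<0$ is the pressure.

Sum over a maximal $(T,\epsilon)$-separated set. Its $\epsilon$-balls cover $\mathcal M$ and its $\epsilon/2$-balls are disjoint, so

$$\int\frac{dx}{J^u_T}\asymp\sum_xJ_T^u(x)^{-2}\asymp e^{PT}.$$

Hence $K_2=-P$, $S(T)\asymp e^{-K_2T}$, and $\ell\{\tau=\infty\}=0$. By (11) and monotonicity of $\psi$,

$$\frac{S(T)-S(T+r)}r\le\psi(T)\le S(T-1).$$

A large fixed $r$ gives $\psi(T)\asymp e^{-K_2T}$ for $T\ge1$. The series in Proposition 5 is then comparable to its first term. ∎

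## Appendix D. Proof of Theorem 8

Normalize volume to one. Put $L=\log\Lambda$ and $\gamma=\min\{\lambda_{\min},\bar\lambda/2\}$.

### D.1 Standard tools

Define

$$U_t(x)=\log\|d\varphi_t|_{E^u_x}\|,\qquad U^-_t(x)=\log\|d\varphi_{-t}|_{E^s_x}\|.$$

We use an auxiliary adapted metric, so that the $t$-derivatives of both functions lie between two positive constants. Volume preservation gives $U_t^-(\varphi_tx)=U_t(x)+O(1)$. Let $\partial_u$ and $\partial_s$ denote unit derivatives along $E^u$ and $E^s$.

We use the following facts and their time reversals. Those without a separate citation are in Fisher and Hasselblatt (2019).

- **(A1) Absolute continuity.** Finitely many product boxes of strong unstable and weak stable plaques cover $\mathcal M$. In each box, volume has a density, bounded above and below, relative to a product measure. Its conditional measures on plaques are uniformly comparable to Riemannian measure.
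- **(A2) Bounded distortion.** For $t\ge0$, the function $U_t$ varies by $O(1)$ on weak stable plaques. It is $C^1$ on weak unstable leaves, with $|\partial_uU_t|\le Ce^{U_t}$ and $|VU_t|\le C$. Since $E^u$ is a line, it follows that $d(\varphi_tx,\varphi_ty)\le Ce^{U_t(x)}d(x,y)$.
- **(A3) Rates.** By the closing lemma, $\min_xU_t(x)\ge\lambda_{\min}t-o(t)$. For each $\epsilon>0$, the volume of $\{|U_t/t-\bar\lambda|>\epsilon\}$ decays exponentially in $t$ (Kifer, 1990).
- **(A4) Variance.** If $g$ is smooth, has mean zero, and has nonzero integral over some closed orbit, then $T^{-1}\|\int_0^Tg\circ\varphi_t\,dt\|^2$ has a positive limit (Ratner, 1973, with Livšic's theorem).

We also use the inequality of Bohman (1960): a probability measure on $\mathbb R$ whose characteristic function vanishes outside $[-a,a]$ has second moment at least $\pi^2/a^2$.

### D.2 Lower bound

Functions in this subsection depend on $\Lambda$, and limits are taken along a sequence $\Lambda\to\infty$.

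**Lemma 11.** *Let $u$ and $v$ be bounded in $L^2$, and $C^1$ along unstable and weak stable leaves respectively. Suppose that $\|\partial_uu\|\to0$.*

1. *If $\|\partial_sv\|$, $\|Vv\|$, and $\int v$ tend to zero, then $\langle u,v\rangle\to0$.*
2. *If $0\le r\le CL$, $\epsilon>0$, and $Y=\{|U_r-\bar\lambda r|>\epsilon L\}$, then $\|u\mathbf 1_Y\|\to0$.*

**Proof.** *Part 1.* Every weak limit of $v$ is flow-invariant with mean zero, so $v\rightharpoonup0$ by ergodicity.

Work in a product box where $a$ labels the weak stable plaques and $b$ labels the unstable ones. Apply the Poincaré inequality on plaques, slightly enlarged to smooth discs. By (A1), this gives $u=u_0(b)+o(1)$ and $v=v_0(a)+o(1)$ in $L^2$. Here $u_0$ is bounded in $L^2$ and $v_0\rightharpoonup0$.

After inserting a partition of unity, the box contributes $\iint w(a,b)u_0(b)v_0(a)\,da\,db+o(1)$, where $w$ is a fixed bounded kernel. This kernel defines a compact operator, so the integral tends to zero.

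*Part 2.* Suppose $Y$ meets an unstable plaque $P$ in a set of length $\delta$. By (A1), the weak stable saturation of that set in the box has volume at least $c\delta$. By (A2), it lies in $\{|U_r-\bar\lambda r|>\epsilon L/2\}$, whose volume tends to zero by (A3). So $\delta\to0$ uniformly in $P$.

The one-dimensional Sobolev inequality gives

$$\int_{Y\cap P}|u|^2\le C\delta\int_P\big(|u|^2+|\partial_uu|^2\big).$$

Now integrate over the plaques. ∎

**Lemma 12.** *Let $f\in\mathcal F_\Lambda$ have norm one and mean zero, with $\|Vf\|\to0$. If $\alpha>1/\gamma$, then $\langle f,f\circ\varphi_{\alpha L}\rangle\to0$.*

**Proof.** Put $t=\alpha L$. Define stopping times $b(x)$ and $b^-(x)$ by

$$U_{b(x)}(x)=L,\qquad U^-_{b^-(x)}(x)=L.$$

By (A2), $|\partial_ub|\le C\Lambda$ and $|Vb|\le C$. By (A3), $b/L\le1/\lambda_{\min}+o(1)$ everywhere, and $b/L\to1/\bar\lambda$ in measure. The same statements hold for $b^-$, with $\partial_s$ in place of $\partial_u$.

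Fix a small $\epsilon>0$. Take a finite smooth partition of unity $(\eta_i)$ on $[0,1/\lambda_{\min}+\epsilon]$, with $\eta_i$ supported within $\epsilon$ of a point $\beta_i$ of that interval. Set

$$f_i=\eta_i(b/L)f,\qquad f_j^-=\eta_j(b^-/L)f,\qquad r_i=(\beta_i+2\epsilon)L.$$

Since $\alpha>1/\lambda_{\min}$, we have $r_i\le t$ when $\epsilon$ is small.

The norms $\|\partial_uf_i\|$ and $\|\partial_sf_j^-\|$ are $O(\Lambda)$, and $\|Vf_j^-\|\to0$. Also $\int f_j^-\to0$, because $\eta_j(b^-/L)$ tends to a constant in $L^2$ and $f$ has mean zero.

On the support of $f_i$ we have $\epsilon L\le r_i-b\le3\epsilon L$. Hence

$$(1+c\epsilon)L\le U_{r_i}\le(1+C\epsilon)L\tag{12}$$

there, with $c$ and $C$ independent of $\epsilon$. The same bounds hold for $U^-_{r_j}$ on the support of $f_j^-$. The chain rule now gives

$$\|\partial_u(f_i\circ\varphi_{-r})\|\to0\ \ (r\ge r_i),\qquad\|\partial_s(f_j^-\circ\varphi_r)\|\to0\ \ (r\ge r_j).\tag{13}$$

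It suffices to show that each $\langle f_i,f_j^-\circ\varphi_t\rangle$ tends to zero.

*Case $r_i+r_j\le t$.* The inner product equals $\langle f_i\circ\varphi_{-r_i},\,f_j^-\circ\varphi_{t-r_i}\rangle$. It tends to zero by (13) and Lemma 11(1).

*Case $w:=r_i+r_j-t>0$.* Let $I_1,I_2,I_3$ be the increments of $r\mapsto U_r(x)$ over the intervals

$$[0,t-r_j],\qquad[t-r_j,r_i],\qquad[r_i,t].$$

The middle interval has length $w\le t$. By (A3), $I_2\ge\lambda_{\min}w-\epsilon L$ everywhere, for large $\Lambda$.

Apply Lemma 11(2) to $f_i\circ\varphi_{-r_i}$ and use (12). After a change that is $o(1)$ in $L^2$, the function $f_i$ is supported where

$$I_1+I_2\le(1+C\epsilon)L,\qquad I_3\ge\bar\lambda(t-r_i)-\epsilon L.$$

Apply the time-reversed statement to $f_j^-\circ\varphi_{r_j}$. After a similar change, $f_j^-\circ\varphi_t$ is supported where

$$I_2+I_3\le(1+C\epsilon)L,\qquad I_1\ge\bar\lambda(t-r_j)-2\epsilon L.$$

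At a point in both sets we would have

$$2(1+C\epsilon)L\ge I_1+2I_2+I_3\ge\bar\lambda(t-w)+2\lambda_{\min}w-5\epsilon L\ge(2\alpha\gamma-5\epsilon)L.$$

Since $\alpha\gamma>1$, this is impossible for small $\epsilon$. The two sets are disjoint, so the inner product tends to zero. ∎

Now suppose that $\sigma_1(\Lambda)L\le\kappa$ along a sequence, and let $f$ be the minimizers. By the spectral theorem, $\alpha\mapsto\langle f,f\circ\varphi_{\alpha L}\rangle$ is the characteristic function of a probability measure with second moment at most $\kappa^2$.

These measures are tight, and any weak limit also has second moment at most $\kappa^2$. By Lemma 12, the characteristic function of the limit vanishes for $|\alpha|>1/\gamma$. Bohman's inequality gives $\kappa\ge\pi\gamma$. Thus $\liminf\sigma_1(\Lambda)L\ge\pi\gamma$.

### D.3 Upper bound

Fix $0<\alpha<1/\gamma$ and let $T=\alpha L$. We construct Lipschitz functions $f\ne0$ such that, for some $c>0$,

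$$\|Vf\|\le\frac{\pi+o(1)}T\|f\|,\qquad\operatorname{dist}(f,\mathcal F_{\Lambda/4})\le\Lambda^{-c}\|f\|,\qquad\int f=o(\|f\|).\tag{14}$$

To see that this suffices, let $X=\chi(\Delta/\Lambda^2)$, where $0\le\chi\le1$, $\chi=1$ near $[0,1/2]$, and $\chi=0$ on $[1,\infty)$. The commutator $[V,X]$ belongs to $\Psi$ and is microsupported in $\{|k|^2\ge1/2\}$. It is therefore uniformly bounded, and it is $O(\Lambda^{-\infty})$ on $\mathcal F_{\Lambda/4}$.

So $Xf\in\mathcal F_\Lambda$ satisfies

$$\|Xf-f\|\le\Lambda^{-c}\|f\|,\qquad \|VXf\|\le\|Vf\|+C\Lambda^{-c}\|f\|.$$

Subtracting its mean gives $\limsup\sigma_1(\Lambda)L\le\pi/\alpha$. Letting $\alpha\uparrow1/\gamma$ then proves the theorem.

Since $\alpha\gamma<1$, at least one of the following constructions applies.

**Typical trajectories: $\alpha\bar\lambda<2$.** Take $g$ as in (A4), with limiting variance $\varsigma>0$. Set

$$f=\int_{-T/2}^{T/2}\cos\frac{\pi t}T\ g\circ\varphi_t\,dt,\qquad\text{so that}\qquad Vf=\frac\pi T\int_{-T/2}^{T/2}\sin\frac{\pi t}T\ g\circ\varphi_t\,dt.$$

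For $|a|\le1/2$ let $Z(a)=T^{-1/2}\int_{-T/2}^{aT}g\circ\varphi_t\,dt$. By (A4), $\|Z(a)-Z(a')\|^2\to\varsigma|a-a'|$ boundedly. By polarization, the covariance of $Z$ converges to that of a Brownian motion with variance rate $\varsigma$.

Integration by parts then shows that $T^{-1}\|f\|^2$ and $T^{-1}(T/\pi)^2\|Vf\|^2$ both tend to $\varsigma/2$. This gives the first condition in (14). The third holds because $f$ has mean zero.

For the second, choose $\epsilon>0$ with $\alpha\bar\lambda/2<1-\epsilon$. By (A3), both $U_{T/2}$ and $U^-_{T/2}$ are at most $(1-\epsilon)L$ outside a set of volume $O(\Lambda^{-c'})$. Off that set, (A2) shows that $f$ has Lipschitz constant at most $CT\Lambda^{1-\epsilon}$. Everywhere, $|f|\le CT$.

Extend this restriction to a function $\tilde f$ on $\mathcal M$ with the same two bounds. Then

$$\|f-\tilde f\|\le CT\Lambda^{-c'/2},\qquad \operatorname{dist}(\tilde f,\mathcal F_{\Lambda/4})\le\frac{4\|\nabla\tilde f\|}{\Lambda}\le CT\Lambda^{-\epsilon}.$$

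This proves (14).

**Slow closed orbits: $\alpha\lambda_{\min}<1$.** Choose a closed orbit of period $P$ whose exponent $\lambda$ satisfies $\alpha\lambda<1$. A smooth planar diffeomorphism is $C^1$-linearizable at a hyperbolic fixed point (Hartman, 1960). So, in $C^1$ coordinates on a small section, the return map is

$$\Pi(a,b)=(\pm e^{\lambda P}a,\ \pm e^{-\lambda P}b).$$

For a small fixed $\delta$, consider the rectangle

$$D=\big\{\delta e^{-\lambda T}\le a\le\delta e^{-\lambda T+\lambda P/2},\ \ \delta/2\le b\le\delta\big\}.$$

For $0\le j\le T/P+2$, the iterates $\Pi^jD$ stay within $O(\delta)$ of the origin. They are pairwise disjoint, because their ranges of $|a|$ are. Each return time is $P+O(|a|+|b|)$, so the $j$th return occurs at time $jP+O(\delta)$. Hence $(y,t)\mapsto\varphi_ty$ embeds $D\times[0,T]$ as a tube.

Let $g$ be a fixed smooth bump function rescaled to $D$. Define

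$$f(\varphi_ty)=\sin(\pi t/T)\,g(y)$$

on the tube, and $f=0$ elsewhere. Volume on the tube is the product of $dt$ with a measure comparable to $da\,db$. Therefore $\|Vf\|=(\pi/T)\|f\|$ exactly, and $\|f\|^2$ is comparable to the volume of the tube. That volume tends to zero, which gives the third condition in (14).

Finally, consider $f$ near the $j$th return. On $\Pi^jD$, the function $g\circ\Pi^{-j}$ has gradient at most $C(e^{\lambda(T-jP)}+e^{\lambda jP})$. The elapsed time has gradient at most $Ce^{\lambda jP}$. Flowing for one period changes these bounds by a constant factor.

Thus $|\nabla f|\le Ce^{\lambda T}$ on the tube, and $\|\nabla f\|\le C\Lambda^{\alpha\lambda}\|f\|$. Since $\alpha\lambda<1$, the second condition in (14) follows. ∎
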